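# How Many Factor Hierarchies Can Share One Covariance Matrix?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical factor model explains a covariance matrix by orthogonal factors whose loading sets form a tree. The tree is known to be unique under rank conditions on the loadings, and a known example shows that two trees can fit the same matrix when these conditions fail. We ask how many can. For odd $K$, we prove that a common covariance matrix of rank $K$ has at most $K!!\,(K-2)!!$ hierarchical representations with $K$ factors, whatever the number of items. Equality holds exactly when the items lie along the lines from the orthocentre of a non-rectangular orthocentric simplex to its vertices. Every second-order factor model with $K$ first-order factors is of this kind, so one with five first-order factors has exactly 45 such representations. For even $K$, we determine the maximum up to an absolute constant factor, and exactly when a general factor is not required.

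## 1 Introduction

Hierarchical factor models (Schmid and Leiman, 1957; Yung et al., 1999) extend the bi-factor model (Holzinger and Swineford, 1937) to constructs with several levels of generality. All items load on a general factor, and the loading sets of the other factors divide the items into successively finer groups. An exploratory analysis estimates these groups from data and then interprets them. The interpretation is in doubt if other groupings reproduce the same covariance matrix, which is an instance of the problem of equivalent models (MacCallum et al., 1993).

Qiao, Chen and Ying (2025a) proved that the hierarchy is unique under three conditions. The first two say that the loading matrix has full column rank and that the common and unique variances can be separated. The third excludes certain linear dependencies among the loadings, including proportional loadings of two items on a factor and its parent. Their Appendix C shows that a condition of this type is needed, by exhibiting two bi-factor structures with the same covariance matrix. That example raises a question which, to our knowledge, has not been considered: if only the first two conditions hold, how many hierarchies can fit? The case matters because every higher-order factor model has proportional loadings.

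This paper gives three results. First, the number is bounded by a function of the number of factors $K$ alone, and for odd $K$ its maximum is $K!!\,(K-2)!!$. Second, we identify all covariance matrices that attain this maximum. They include the second-order factor models, as well as the example of Qiao et al. (2025a), which turns out to have a third solution. Third, the maximum for even $K$ is of order $\{(K-3)!!\}^2$, and so is eventually smaller than the maximum for $K-1$ factors.

Most related work gives conditions for uniqueness. Fang et al. (2021), Sturma et al. (2025) and Cui and Xu (2026) treat a specified zero pattern, and Qiao et al. (2025b) treat an unknown bi-factor pattern. Fukasaku et al. (2025) characterize the matrices that can be rotated to perfect simple structure. Jennrich (1978) counts equivalent rotations when specified entries have specified values. Here the zero pattern varies, and the patterns are what we count. Our extremal solutions are versions of the unbalanced Haar bases of Girardi and Sweldens (1997) and the balances of Egozcue and Pawlowsky-Glahn (2005). The main work is to prove that no other construction gives more. For this we use rank-one off-diagonal blocks, as Qiao et al. (2025a) do, together with a crossing property familiar from split decomposition (Cunningham, 1982; see also Loewy, 1986).

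Section 2 states the results and outlines the argument. Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Equivalent Hierarchical Factor Models

### 2.1 Constraints and the counting problem

Let $\Sigma=\Lambda\Lambda^\top+\Psi$, where $\Lambda=(\lambda_{jk})$ is a $J\times K$ loading matrix and $\Psi$ is diagonal with positive diagonal entries. Write $v_k=\{j:\lambda_{jk}\neq0\}$. Apart from their labelling convention, the constraints of Qiao et al. (2025a) are the following.

- **C1.** One of the sets $v_k$ is $\{1,\dots,J\}$.
- **C2.** For $k\neq l$, either $v_k$ and $v_l$ are disjoint or one is a proper subset of the other. The *children* of $k$ are the factors whose sets are maximal among those properly contained in $v_k$.
- **C3.** If $k$ has children, their sets partition $v_k$. In particular, there are at least two of them.

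We call $\{v_1,\dots,v_K\}$ the *hierarchy*. Loading matrices that differ only in the order and signs of their columns are regarded as equal. The first two conditions of Qiao et al. (2025a) are as follows.

**Condition 1.** $\Sigma^*=\Lambda^*\Lambda^{*\top}+\Psi^*$, where $\Lambda^*$ has rank $K$ and satisfies C1–C3.

**Condition 2.** Every decomposition $\Sigma^*=\Lambda\Lambda^\top+\Psi$ with $K$ factors and diagonal $\Psi$ has $\Psi=\Psi^*$.

Let $G$ be a positive semidefinite $J\times J$ matrix with rank $K$ and positive diagonal. Define $h(G)$ as the number of $J\times K$ matrices $\Lambda$ that satisfy C1–C3 and $\Lambda\Lambda^\top=G$. Under Conditions 1 and 2, $h(\Sigma^*-\Psi^*)$ is the number of $K$-factor hierarchical models that reproduce $\Sigma^*$.

Define $\bar h(G)$ in the same way without C1, so that a general factor is optional. Let $H_K$ and $\bar H_K$ be the suprema of $h(G)$ and $\bar h(G)$ over all $J$ and all such $G$. By the next result, counting loading matrices is the same as counting hierarchies.

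**Proposition 1.** Distinct loading matrices counted by $\bar h(G)$ have distinct hierarchies.

### 2.2 Theoretical results

For odd $n$, write $n!!=n(n-2)\cdots1$, with $(-1)!!=1$. Put
$$M_K=K!!\,(K-2)!!\quad(K\text{ odd}),\qquad M_K=M_{K-1}\quad(K\text{ even}).$$

An *orthocentric system* consists of affinely independent vectors $z_0,\dots,z_K\in\mathbb R^K$ whose inner products $\langle z_i,z_j\rangle$, $i\ne j$, have a common nonzero value. Equivalently, they are the vertices of a simplex whose altitudes meet at the origin, the origin not being a vertex (Edmonds et al., 2005, Theorem 3.1). We call a matrix $G$ of rank $K$ *orthocentric* if it is the Gram matrix of vectors each of which is a nonzero multiple of a member of one such system.

**Theorem 1.** For every $K\ge1$, we have $\bar H_K=M_K$. If $K\geq3$ is odd, then also $H_K=M_K$, and the following are equivalent: (i) $h(G)=M_K$; (ii) $\bar h(G)=M_K$; (iii) $G$ is orthocentric.

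In a *second-order model*, each item loads on exactly one of $K$ first-order factors $\eta_k=\gamma_k\xi+\zeta_k$, and each $\eta_k$ has at least one item. The variables $\xi,\zeta_1,\dots,\zeta_K$ are uncorrelated with positive variances, and every $\gamma_k$ is nonzero.

**Corollary 1.** Let $G$ be the common covariance matrix of a second-order model with $K\ge3$ first-order factors. Then $h(G)=K!!\,(K-2)!!$ if $K$ is odd, and $h(G)=0$ if $K$ is even.

**Remark 1.** The Schmid–Leiman solution of a second-order model has $K+1$ columns and rank $K$, so it is not among the solutions counted here. For odd $K$, each solution in Corollary 1 fits exactly with one factor fewer.

For even $K$, requiring a general factor changes the order of the maximum. Put $U_K=\{(K-3)!!\}^2=M_{K-1}/(K-1)$.

**Theorem 2.** We have $H_2=0$ and $H_4=2$. There is an absolute constant $\kappa$ such that, for every even $K\ge4$,
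$$U_K\ \le\ \sum_{j=0}^{K/2-1}\binom{K-2}{2j}\{(2j-1)!!\}^2\ \le\ H_K\ \le\ \kappa\,U_K .$$
The lower bound is realized by the common covariance matrix of a bi-factor model.

The first values are as follows.

| $K$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $H_K$ | 3 | 2 | 45 | $\ge16$ | 1575 | $\ge376$ | 99225 |
| $\bar H_K$ | 3 | 3 | 45 | 45 | 1575 | 1575 | 99225 |

The large counts depend on allowing more than two layers.

**Proposition 2.** The maximum number of two-layer, or bi-factor, solutions is three for $K=3$, two for $K=4$, and one for every $K\ge5$.

**Remark 2.** The maxima do not change if Condition 2 is imposed. Replacing each item by four copies leaves $h(G)$ unchanged. After any one row is then deleted, two disjoint submatrices of rank $K$ remain, which implies Condition 2 (Anderson and Rubin, 1956, Theorem 5.1). The size constraint C4 of Qiao et al. (2025a) also holds, because every factor has at least four items and every parent has at least eight.

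**Remark 3.** Under normality, all solutions for a given $G$ and $\Psi$ give the same distribution. For odd $K$ and orthocentric $G$, any estimator therefore recovers one of the hierarchies with probability at most $1/M_K$, at every sample size. Counting parameters need not break the tie. If $K+1=2^d$, the construction in Lemma 5 includes $(K+1)!/2^K$ balanced trees, each with exactly $Jd$ nonzero loadings. For $K=7$ there are 315 of them.

### 2.3 An overview of the proofs

Deleting items without lowering the rank cannot destroy a solution, so we may take $J=K$. Exactly one child of the general factor then has more items than its subtree has factors. Its item set, which we call the anchor, determines the general factor.

If every parent has two children, all subtrees have odd size and all anchors have even size. Summing over all even subsets gives the recursion satisfied by $M_K$.

The difficulty is that parents with more children allow subtrees of even size, which add terms to the recursion. We show that an even subtree prevents certain nearby item sets from being anchors. The terms lost in this way outweigh the terms added. Theorem 2 follows from a quantitative version of this comparison.

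## 3 Examples

**The example of Qiao et al. (2025a).** Its items are of four types, with loading vectors proportional to the rows of the first matrix below. Doubling the last two rows makes all six inner products equal to 2, and the four resulting vectors are affinely independent. By Theorem 1 there are exactly three solutions:
$$
\begin{pmatrix}1&\frac12&0\\1&2&0\\1&0&\frac12\\1&0&-1\end{pmatrix},\qquad
\begin{pmatrix}1&\frac12&0\\2&0&-1\\\frac12&1&0\\1&0&1\end{pmatrix},\qquad
\begin{pmatrix}4&\frac32&0\\7&0&3\\\frac72&0&-\frac32\\2&6&0\end{pmatrix}\operatorname{diag}(14,21,6)^{-1/2}.
$$
The first two are due to those authors. There is one solution for each way of pairing the four types.

**Five first-order factors.** A second-order model with one factor above five traits has 45 hierarchical representations with five factors. They have 15 different general factors, one for each set $A$ of two or four traits. By Lemma 1, the general factor associated with $A$ is the standardized linear regression of $\xi$ on $(\eta_k)_{k\in A}$. If the original loadings are positive, every item loads positively on each of the 15. Hence neither fit nor the signs of the general loadings can distinguish them.

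## 4 Discussions

Full rank and separability of the unique variances leave only finitely many hierarchies, but their number can grow faster than exponentially in $K$. The extremal matrices are non-generic. Nevertheless, for odd $K$ they include a model in routine use.

One case is not determined exactly: for even $K\ge6$ with a general factor, we have only the order of $H_K$. The constant $\kappa$ from our proof is very large, so for moderate $K$ the bound $H_K\le M_{K-1}$ from Theorem 1 is better. We conjecture that $H_K$ equals the sum in Theorem 2.

The independence of the bounds from $J$ relies on C3. Take $J$ vectors in a plane, no two parallel or orthogonal. Aligning the general factor with any one of them gives a solution satisfying C1 and C2, so there are at least $J$ such solutions. Models in which some items have no group factor (Eid et al., 2017) therefore need a different analysis, as do models with correlated factors.

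# Appendix

Section A contains the structural lemmas. Section B proves Theorem 1 and Corollary 1, Section C proves Theorem 2, and Section D proves the two propositions. We write $D+p$ and $D-p$ for adding an item to a set and removing one from it.

## A Preliminary lemmas

Write $G=(g_{ij})$ as the Gram matrix of a *configuration* $X=(x_j)_{j\in I}$ of nonzero vectors spanning a $K$-dimensional Euclidean space. Factorizations $G=\Lambda\Lambda^\top$ with $K$ columns correspond bijectively to orthonormal bases $(e_k)$, through $\lambda_{jk}=\langle x_j,e_k\rangle$.

Constraints C2 and C3 say that the basis can be arranged as a rooted forest, with no node having exactly one child, so that the nonzero coordinates of each $x_j$ form a path from a root to a leaf. We call such a basis, up to order and signs, a *frame*. It is a *tree frame* if C1 holds. Rescaling items by nonzero numbers does not change the frames. A frame of $X$ is also a frame of every spanning subfamily $Y$, so
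$$h(X)\le h(Y),\qquad \bar h(X)\le\bar h(Y).\tag{A.1}$$

Call $X$ *connected* if it cannot be divided into two nonempty, mutually orthogonal parts. Items under different children of a root have nonzero inner product, whereas items in different trees are orthogonal. The trees of any frame therefore correspond to the connected components of $X$, and $\bar h(X)$ is the product of the values of $h$ on the components.

Given a tree frame with root $e$, put $u_j=\langle x_j,e\rangle\ne0$, $x'_j=x_j-u_je$ and $X'_D=(x'_j)_{j\in D}$. We identify a child of the root with its item set $D$. Its *rank* is the rank of $X'_D$, which equals the number of nodes in its subtree. The children are the components of $X'_I$, and $g_{ij}=u_iu_j$ for items in different children.

**Lemma 1.** Let $X$ be linearly independent, with $K\ge2$. In a tree frame, one child $A$ of the root has rank $|A|-1$, and every other child $D$ has rank $|D|$. The root is proportional to the projection of any $x_j$, $j\notin A$, on $\operatorname{span}(x_i:i\in A)$.

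*Proof.* The sizes of the children sum to $K$ and their ranks sum to $K-1$. No rank exceeds the corresponding size, which gives the first claim. The vectors $x_i$, $i\in A$, lie in the $|A|$-dimensional space spanned by $e$ and the subtree of $A$, so they span it. The projection of $x_j$ on this space is $u_je$. ∎

We call $A$ the *anchor* and write $B=I\setminus A$. The anchor determines the root up to sign, so
$$h(X)\le\sum_{\text{anchors }A}h(X'_A)\,\bar h(X'_B).\tag{A.2}$$
An anchor is *binary* if the root has two children, and *branching* otherwise.

A nonempty proper subset $D\subset I$ is a *split* if $G_{[D,D^c]}$ has rank one and no zero entry. Children of a root are splits, and so are complements of splits. Two sets $D$ and $E$ *cross* if $D\cap E$, $D\setminus E$, $E\setminus D$ and $(D\cup E)^c$ are all nonempty.

**Lemma 2.**

(a) If splits $D$ and $E$ cross, then $D\cap E$, $D\cup E$ and $D\triangle E$ are splits.

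(b) Let $C$ be a nonempty proper subset that is not a split. If $|C|\le K-3$, at most one set $C+p$ is a split. If $|C|\ge3$, at most one set $C-p$ is a split.

*Proof.* Let $P_1,\dots,P_4$ be the four sets in the definition of crossing, in that order. Entries of $G$ between different $P_a$ are nonzero. Both $G_{[P_1,P_3\cup P_4]}$ and $G_{[P_1,P_2\cup P_4]}$ have rank one, and they share a column. Thus $P_1$ is a split, and likewise so is every $P_a$.

We can therefore rescale the items so that $g_{ij}=\theta_{ab}$ for $i\in P_a$, $j\in P_b$ and $a\ne b$. The splits $D$ and $E$ give $\theta_{13}\theta_{24}=\theta_{14}\theta_{23}=\theta_{12}\theta_{34}$. Equality of the outer terms says that $P_2\cup P_3$ is a split. This proves (a).

In (b), two such splits would cross, and $C$ would be their intersection or their union. ∎

A set $T$ is *uniform* if the items can be rescaled so that $g_{ik}=g_{jk}$ for all $i,j\in T$ and $k\notin\{i,j\}$. Two items $i,j$ are *twins* if $\{i,j\}$ is a split. The *core* of a split $D$ with $|D|\geq 3$ is
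$$Z(D)=\{p\in D:D-p\text{ is not a split}\}.$$

**Lemma 3.** Let $X$ be independent, with $K\ge4$. Being equal or twins is an equivalence relation, and its classes are uniform. For every split $D$ with $|D|\ge3$, the set $D\setminus Z(D)$ lies in one class.

*Proof.* Applying Lemma 2(a) to $\{i,j\}\triangle\{j,k\}$ gives transitivity. Applying it to $(D-p)\triangle(D-p')$ gives the last claim.

Let $T\ne I$ be a set of at least two pairwise twins, and take $k\notin T$. Rescale so that $g_{ik}=1$ for $i\in T$. Rows $i,j\in T$ are then proportional outside $\{i,j\}$ with ratio one, so $T$ is uniform. If all items are twins, apply this to $T=I-k$. The off-diagonal entries within $T$ then have a common value $t\ne0$, and multiplying $x_k$ by $t$ shows that $I$ is uniform. ∎

**Lemma 4.** Let $X$ be independent, let $T$ be uniform, and put $q=K-|T|$.

(a) No split crosses a branching anchor. If $1\le q<K$, then $T$ lies on one side of each branching anchor, and there are at most $2(q-1)$ branching anchors.

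(b) For a child $D$ of a root, $T\cap D$ is uniform in $X'_D$. It is also linearly independent in $X'_D$, unless $D\subset T$.

(c) If $q\le1$ and $K$ is even, then $h(X)=0$.

(d) Suppose that a child $D$ has even rank $r$. Then $r\ge4$, $|T\cap D|\le r-2$, and $T\cap D$ extends to an independent spanning subfamily of $X'_D$. Moreover, $|Z(D)|\ge2$, and $|Z(D)|\ge3$ if $D$ is the anchor.

*Proof.* (a) Suppose that $D$ crosses a branching anchor $A$, and that $G_{[D,D^c]}$ has rank at most one. Since $B$ contains at least two children, we can choose $j\in B\cap D$ and $k\in B\setminus D$ in different children. For $i\in A\cap D$ and $l\in A\setminus D$,
$$g_{il}\,u_ju_k=g_{il}g_{jk}=g_{ik}g_{jl}=u_iu_ku_ju_l .$$
Thus $x'_i\perp x'_l$, contradicting the connectedness of $X'_A$.

This argument applies to splits and to pairs contained in $T$. As $|A|,|B|\ge2$, we obtain $T\subset A$ or $T\subset B$. The sides not containing $T$ are subsets of $I\setminus T$ of size at least two, and any two of them are nested or disjoint. There are at most $q-1$ such sets, and each corresponds to at most two anchors.

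(b) Use the scaling that makes $T$ uniform, and take $k\notin D$. For $i,j\in T\cap D$ we have $u_iu_k=u_ju_k$. So $u_i$ is constant on $T\cap D$, and uniformity passes to the inner products $g_{il}-u_iu_l$ of $X'_D$.

Now suppose that $\emptyset\ne T\cap D\ne D$ and $\sum_{i\in T\cap D}c_ix'_i=0$. By connectedness, some $x'_l$ with $l\in D\setminus T$ has the same nonzero inner product with all these $x'_i$. Hence $\sum c_i=0$. It follows that $\sum c_ix_i=0$, so every $c_i$ vanishes.

(c) We show by induction that $K$ is odd if $q\le1$ and a tree frame exists. For $K\ge2$, shrink $T$ if necessary so that $q=1$. By (a), the root has two children. By (b), each has a uniform set missing at most one item, and this remains true in an independent spanning subfamily. Both ranks are therefore odd, and so is $K$.

(d) No tree frame has two nodes, so $r\ge4$. By (b), (c) and (A.1), we cannot have $D\subset T$. Part (b) then gives the required subfamily, and applying (c) to it gives $|T\cap D|\le r-2$. Finally, take $T=D\setminus Z(D)$, which is uniform by Lemma 3. This gives $|Z(D)|\ge|D|-r+2$. ∎

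## B Proof of Theorem 1 and Corollary 1

Throughout Sections B and C, $r$ denotes an even integer. The series $F(s)=\sum_{r\ge2}M_{r-1}s^r/r!$ equals $1-\sqrt{1-s^2}$, so $F'=s+FF'$ and $2F=s^2+F^2$. Comparing coefficients gives
$$M_K=\sum_{r=2}^{K-1}\binom KrM_{r-1}M_{K-r}\qquad(K\ge3\text{ odd}),\tag{B.1}$$
$$M_K=\frac12\sum_{r=2}^{K-2}\binom Kr\omega_r,\quad\text{where }\omega_r=M_{r-1}M_{K-r-1}\qquad(K\ge4\text{ even}).\tag{B.2}$$
The sequence $M_k$ is nondecreasing, and the ratio $M_{k+2}/M_k=k(k+2)$ increases over odd $k$. Consequently,
$$M_aM_b\le M_{a+b-1}\qquad(a,b\ge1).\tag{B.3}$$

**Lemma 5.**

(a) For odd $K$, an orthocentric system has at least $M_K$ tree frames. For every perfect matching of $\{0,\dots,K\}$, one of them has as its leaves the normalized vectors $z_i-z_j$ of the matched pairs.

(b) Let $z_1,\dots,z_K$ be a basis of $\mathbb R^K$ with $\langle z_i,z_j\rangle=t\ne0$ for $i\ne j$, and with $\|z_i\|^2\ne t$ for all $i$. Then it extends to an orthocentric system.

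*Proof.* (a) Let $t$ be the common inner product. Take a nontrivial relation $\sum w_iz_i=0$. By affine independence, we may normalize it so that $\sum w_i=-1/t$. Write $w(A)=\sum_{i\in A}w_i$.

For a nonempty proper subset $A$, let $c_A$ be the point of the affine hull of $\{z_i:i\in A\}$ nearest the origin. Then $\langle z_i,c_A\rangle$ equals $\|c_A\|^2$ for $i\in A$, and equals $t$ otherwise. Taking the inner product of the relation with $c_A$ gives $w(A)(\|c_A\|^2-t)=1$. Thus $w(A)\neq0$, and for disjoint nonempty sets $A$ and $B$,
$$\langle z_i,c_A-c_B\rangle=\frac{\mathbf 1(i\in A)}{w(A)}-\frac{\mathbf 1(i\in B)}{w(B)}.\tag{B.4}$$

Take a rooted binary tree with tips $0,\dots,K$ in which the sibling of every tip is a tip. To each of its $K$ internal nodes assign $c_A-c_B$, where $A$ and $B$ are the sets of tips below its two children. These vectors are nonzero by (B.4).

They are also orthogonal. Given two nodes, name them so that the second is not an ancestor of the first. The function (B.4) of the first is constant on the tips below the second, and the vector of the second is a difference of two affine combinations of those tips.

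By (B.4), the normalized vectors form a tree frame, and different trees give different frames. There are $K!!$ ways to pair the tips, and $(K-2)!!$ rooted binary trees on the $(K+1)/2$ pairs.

(b) Define $z_0$ by $\langle z_0,z_i\rangle=t$ for $i\ge1$. If $z_0=\sum c_iz_i$ with $\sum c_i=1$, then $c_j(\|z_j\|^2-t)=0$ for every $j$, which is impossible. So the $K+1$ vectors are affinely independent. ∎

*Proof of Theorem 1.* For odd $K$, Lemma 5(a) and (A.1) give $h(G)\ge M_K$ for every orthocentric $G$. Adding one item orthogonal to all the others gives $\bar H_{K+1}\ge M_{K+1}$.

We prove $\bar h(X)\le M_K$ by induction on $K$. The cases $K\le2$ are immediate. By (A.1), we may assume that $X$ is independent. If $X$ is disconnected, (B.3) gives $\bar h(X)\le M_{K-1}$. So assume that it is connected, and use (A.2).

**Step 1: odd $K$.** Give each nonempty set $C$ of even size the weight $M_{|C|-1}M_{K-|C|}$. By (B.1), the weights sum to $M_K$. An anchor of even size contributes at most its own weight.

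An anchor $A$ of odd size has even rank, so Lemma 4(d) provides some $p\in Z(A)$. This anchor contributes at most $M_{|A|-2}M_{K-|A|}$. As $K-|A|\ge2$ is even, this is strictly less than the weight $M_{|A|-2}M_{K-|A|+1}$ of $A-p$. The set $A-p$ is not a split, so it is not an anchor. By Lemma 2(b), different odd anchors give different sets $A-p$.

Hence $h(X)\le M_K$, and equality requires every nonempty set of even size to be an anchor.

**Step 2: even $K$.** If $K=4$, every tree frame consists of a root and three leaves. Its anchor is branching, has size two and contributes one frame. Such anchors cannot cross, so $h(X)\le2$.

Let $K\ge6$. A binary anchor has exactly one child of even rank, which we call its *even child*. Let $N_r$ count the binary anchors whose even child has rank $r$, and let $m$ count the branching anchors. An anchor of the first kind contributes at most $\omega_r$. By (B.3), one of the second kind contributes at most $M_{K-3}=\omega_2$. Since $\omega_r=\omega_{K-r}$, (B.2) shows that it suffices to prove
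$$N_{K-2}+m\le\binom K2,\tag{B.5}$$
$$N_r+N_{K-r}\le\binom Kr\qquad(4\le r\le K-4).\tag{B.6}$$

Let $n_i$ be the number of splits of size $i$. For an anchor counted by $N_{K-2}$, the other child has rank one, so it is a single item or a pair of twins. Therefore
$$N_{K-2}\le K+n_2.\tag{B.7}$$
To prove (B.5), we need at least $K+m$ pairs that are not twins. Let the largest twin class have size $K-q$. By Lemmas 3 and 4, we may assume $q\ge2$, and then $m\le2(q-1)$. There are three cases.

1. If $q=2$, there are at least $2(K-2)\ge K+2$ such pairs.
2. If $(K-4)(q-2)\ge4$, there are at least $Kq/2\ge K+2(q-1)$ such pairs.
3. Otherwise $K=6$ and $q=3$. There are at least ten such pairs unless the other three items are twins. In that event there are nine, and $m\le2$ because each class lies on one side of every branching anchor.

To prove (B.6), give one unit of mass to each anchor counted by $N_r$ or $N_{K-r}$. We distribute it over the unordered bipartitions of $I$ with part sizes $r$ and $K-r$, by the following rules.

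1. If $|A|$ is odd, choose two items $p\in Z(A)$ and put mass $1/2$ on each $\{A-p,B+p\}$.
2. If $|A|$ is even, put the unit on $\{A,B\}$.
3. If rule 2 puts two units on $\{A,B\}$, then $A$ and $B$ are both even children, so $|Z(A)|,|Z(B)|\ge2$. Spread the second unit equally over the bipartitions $\{A-p+o,\,B-o+p\}$ with $p\in Z(A)$ and $o\in Z(B)$. There are at least four of these.

It remains to show that no bipartition ends with more than one unit. Rule 1 charges only bipartitions $\{C,C^c\}$ that are not splits. By Lemma 2(b), each is charged by at most one anchor $C+p$ and one anchor $C^c+p$.

Now let $C=A-p+o$ be as in rule 3. The sets $C$ and $C+y$, for $y\notin C+p$, cross $A$ and meet it in $A-p$, so they are not splits. Nor is $C+p=(B-o)^c$ a split. By symmetry, no set $C^c+y$ is a split. Thus $\{C,C^c\}$ receives nothing under rules 1 and 2.

Suppose that $\tilde A\ne A$ is another split obtained from $C$ by exchanging one item. Then $\tilde A$ crosses $A$. If $p\in\tilde A$, then $A\cup\tilde A=A+o$ would be a split, which it is not. Hence the split $A\cap\tilde A$ has the form $A-p-p'$, and $p'$ is unique by Lemma 2(b). By symmetry, $B\cap\tilde A^c$ is also unique, and so $\tilde A$ is unique. Rule 3 therefore puts mass at most $2\cdot\frac14$ on $\{C,C^c\}$.

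This proves (B.6). For $r=K/2$ there are $\frac12\binom Kr$ bipartitions, so that case is included.

**Step 3: equality.** Let $K\ge3$ be odd, and let $X$ be any configuration with $\bar h(X)=M_K$. Take an independent spanning subfamily $Y=(z_1,\dots,z_K)$. By (A.1) and the upper bound, $X$ and $Y$ have the same frames. Since $M_{K-1}<M_K$, the family $Y$ is connected. By Step 1, every pair in $Y$ is an anchor.

We can therefore rescale so that $\langle z_i,z_j\rangle=t\ne0$ for $i\ne j$. For $K\ge5$ this follows from Lemma 3. For $K=3$, multiply the three vectors by $g_{23}$, $g_{13}$ and $g_{12}$, respectively.

Suppose that $\|z_i\|^2=t$. For distinct $i,j,k$, the projection of $z_k$ on $\operatorname{span}(z_i,z_j)$ is then $z_i$. The root with anchor $\{i,j\}$ would be parallel to $z_i$, although $z_i$ must also load on a leaf. So Lemma 5(b) applies and gives an orthocentric system $z_0,\dots,z_K$. All its frames are frames of $Y$, and hence of $X$.

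Fix an item $x$ of $X$ and put $\phi_i=\langle x,z_i\rangle$. In each frame, $x$ loads on exactly one leaf. By Lemma 5(a), every perfect matching therefore has exactly one pair with unequal values of $\phi$.

Fix a matching, with unequal pair $\{a,b\}$. Re-pairing $\{a,b\}$ with any other pair shows that the common value of that pair is $\phi_a$ or $\phi_b$. Two other pairs cannot have different values, because re-pairing them would give three unequal pairs. Thus all the $\phi_i$ agree except one, say $\phi_a$.

The vectors $z_i-z_j$ with $i,j\ne a$ span a hyperplane that is orthogonal to both $x$ and $z_a$. Hence $x$ is a multiple of $z_a$, and $G$ is orthocentric. ∎

*Proof of Corollary 1.* Use covariance as the inner product. The common part of each item is a multiple of some $z_k=\eta_k/\gamma_k$. These vectors are linearly independent. Their pairwise inner products equal $\operatorname{var}(\xi)$, and their squared norms are larger. For odd $K$, apply Lemma 5(b) and Theorem 1. For even $K$, apply Lemma 4(c). ∎

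## C Proof of Theorem 2

Expanding $(1-F)^{-1}=(1-s^2)^{-1/2}=\sum_{r\ge2}U_rs^{r-2}/(r-2)!$ gives
$$U_K=M_{K-3}+\sum_{r=4}^{K-2}\binom{K-2}{r-2}U_rM_{K-r-1}\qquad(K\ge4\text{ even}).\tag{C.1}$$

**Step 1: the lower bound.** Let $n\ge0$ be even, let $t>0$, and let $f,y_0,\dots,y_n$ be orthonormal. Define the configuration $X(n,t)$ of rank $n+2$ by
$$x_i=\sqrt t\,f+y_i\quad(1\le i\le n),\qquad x_\pm=\sqrt t\,f\pm(n+1/t)^{-1/2}y_0 .$$
For $n=0$, the two items are orthogonal and there is one frame. For $n\ge2$, the given basis is a bi-factor frame.

Let $A\subset\{1,\dots,n\}$ have even size $a\ge2$, and let $e$ be the unit vector along $\sum_{i\in A}x_i$. Every item loads on $e$. After $e$ is removed, the inner products are $\delta_{ij}-1/a$ within $A$, and they vanish between $A$ and its complement. The complement has the Gram matrix of $X(n-a,t')$, where $1/t'=1/t+a$.

The items in $A$ now form a centred regular simplex, which has $M_{a-1}$ tree frames. The roots obtained from different sets $A$ differ from each other and from $f$. Hence $\bar h(X(n,t))\ge b_n$, where
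$$b_0=1,\qquad b_n=1+\sum_{a\ge2\text{ even}}\binom naM_{a-1}b_{n-a}.$$
It follows that $\sum b_ns^n/n!=\cosh(s)\,(1-s^2)^{-1/2}$, so $b_{K-2}$ is the sum in Theorem 2. Its last term is $U_K$. For $n\ge2$ the configuration is connected, so all these frames are tree frames. Together with Step 2 of Section B, this gives $H_4=2$. Also $H_2=0$, because no tree frame has two nodes.

For the upper bound, we may assume that $X$ is independent. Its *defect* is $K$ minus the size of a largest uniform set.

**Step 2: small defect.** Put $\kappa_1=1$ and $\kappa_q=2^{q+1}\kappa_{q-1}$. We show by induction on even $K$ that defect at most $q$ implies $h(X)\le\kappa_qU_K$. By Lemma 4(c), we may assume that the defect is exactly $q\ge2$. Let $T$ be a uniform set of size $K-q$.

Consider a binary anchor with even child $D$ of rank $r$, and put $q'=r-|D\cap T|$. By Lemma 4(d) and induction, $q'\ge2$ and $h(X'_D)\le\kappa_{q'}U_r$. Also $|D\setminus T|$ is $q'$ or $q'+1$, so $q'\le q$.

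The pair $(D,r)$ determines the anchor. For given $r$ and $q'$, there are therefore at most $\binom{K-q}{r-q'}\binom{q+1}{q'+1}$ anchors. Moreover,
$$\sum_{q'=2}^q\kappa_{q'}\binom{q+1}{q'+1}\binom{K-q}{r-q'}\le\kappa_q\sum_{q'=2}^q\binom{q-2}{q'-2}\binom{K-q}{r-q'}=\kappa_q\binom{K-2}{r-2}.$$
By (C.1), the binary anchors contribute at most $\kappa_q(U_K-M_{K-3})$. The branching anchors contribute at most $2qM_{K-3}\le\kappa_qM_{K-3}$. This completes the induction.

**Step 3: large defect.** Put $\kappa=\kappa_{5000}$. We prove $h(X)\le\kappa U_K$ by induction on even $K$. By Step 2, we may assume that the defect $q$ exceeds 5000. Then $K>5000$, and every twin class has at most $K-q$ items.

Since $U_rM_{K-r-1}=\omega_r/(r-1)$, induction and (B.2) give
$$h(X)\le\kappa\sum_{r=4}^{K-2}\frac{N_r\,\omega_r}{r-1}+2q\,\omega_2,\qquad U_K=\frac1{2(K-1)}\sum_{r=2}^{K-2}\binom Kr\omega_r .$$
The terms $r=2$ and $r=K-2$ of $U_K$ sum to $K\omega_2/2$. By (B.7), $N_{K-2}\le K+K(K-q-1)/2$, and so
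$$\frac{N_{K-2}}{K-3}+\frac{2q}{\kappa}\le\frac K2-\frac{q-4}2+\frac{2q}\kappa\le\frac K2 .$$
It remains to prove that
$$\rho:=(K-1)\binom Kr^{-1}\left(\frac{N_r}{r-1}+\frac{N_{K-r}}{K-r-1}\right)\le1\qquad(4\le r\le K/2).\tag{C.2}$$
Write $\sigma_i=n_i/\binom Ki$, $\sigma=\sigma_{r-1}$ and $\tau=1-\sigma$. We use three counting inequalities.

*The first inequality* is
$$1-\sigma_i\ge\frac{qi}{2K}\,\sigma_i\qquad(3\le i\le K/2).\tag{C.3}$$
Let $D$ be a split of size $i$. If an exchange $D-p+o$ is a split, Lemma 2(a) shows that $p\notin Z(D)$, that $o\notin Z(D^c)$, and that $p$ and $o$ are twins. By Lemma 3, all items outside the two cores then lie in one class. So one core has at least $q/2$ items, and at least $qi/2$ exchanges of $D$ are not splits. The same bound holds if no exchange is a split.

Conversely, a non-split $C$ of size $i$ is one exchange away from at most $K$ splits. Indeed, by Lemma 2(b), at most one set $C-o$ is a split, and it accounts for at most $K-i$ exchanges. Each other $o\in C$ accounts for at most one. Double counting gives (C.3).

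*The second inequality* is
$$N_{K-r}\le n_r+n_{r-1}\le\binom Kr\frac{(K+1)\sigma+\tau}{K-r+1}.\tag{C.4}$$
The first part holds because the other child has size $r$ or $r-1$. For the second part, count the pairs consisting of a split of size $r$ and a subset of it of size $r-1$. By Lemma 2(b), $rn_r\le\binom K{r-1}\{(K-r+1)\sigma+\tau\}$.

*The third inequality* is
$$2N_r\le\binom K{r-1}\tau.\tag{C.5}$$
Each even child $D$ of rank $r$ has two subsets $C$ of size $r-1$ such that no set $E$ with $C\subseteq E\subsetneq D$ is a split. If $|D|=r$, delete either of two items of $Z(D)$. If $|D|=r+1$, choose three items of $Z(D)$ and delete two of them. At most one of the three resulting sets is a split, because any two of them cross and have union $D-p$ with $p\in Z(D)$.

For such a set $C$, suppose that $\tilde D\ne D$ is a split containing $C$, with $|\tilde D|\le|D|$. Neither of $D$ and $\tilde D$ contains the other, and $|D\cup\tilde D|\le r+3<K$. They therefore cross, and the split $D\cap\tilde D$ contradicts the choice of $C$. Thus $D$ is the unique smallest split containing $C$, which proves (C.5).

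Now put $\alpha=r/K$. If $\alpha\le1/10$, then (C.4) and (C.5) give
$$\rho\le\frac r{2(r-1)}\cdot\frac{K-1}{K-r+1}\,\tau+\frac{K-1}{K-r-1}\cdot\frac{(K+1)\sigma+\tau}{K-r+1}\le0.8\,\tau+(1+3\alpha)\sigma .$$
Here the first term is at most $20\tau/27$, and both $(K-1)/(K-r-1)$ and $(K+1)/(K-r+1)$ are at most $1+8\alpha/7$. Applying (C.3) with $i=r-1\ge3r/4$ gives $3\alpha\sigma\le8\tau/q\le0.2\,\tau$. Hence $\rho\le\sigma+\tau=1$.

If $\alpha>1/10$, then (C.3) and $\sigma_i=\sigma_{K-i}$ give $\sigma_i\le27/q$ for $i=r-1,r,r+1$. Since $\binom K{r-1}\le\binom Kr$ and $\binom K{r+1}\le9\binom Kr$,
$$N_r+N_{K-r}\le n_{r-1}+2n_r+n_{r+1}\le\frac{12\cdot27}q\binom Kr .$$
As $(K-1)/(r-1)<14$, we obtain $\rho\le4536/q<1$. This proves (C.2), and with it the theorem. ∎

## D Proofs of Propositions 1 and 2

*Proof of Proposition 1.* It suffices to treat one connected component, and rank one is trivial. Fix an independent spanning subfamily. The hierarchy determines its anchor, and hence the root by Lemma 1. It therefore determines each configuration $X'_D$ together with its hierarchy. Induction on the rank completes the proof. ∎

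*Proof of Proposition 2.* For $K=3$ and $K=4$, every tree frame has two layers, so Theorems 1 and 2 apply.

Let $K\ge5$ and pass to an independent spanning subfamily. A two-layer frame has a branching anchor $A$ of size two. The other $K-2\ge3$ items are separate children, so they are pairwise twins.

Let $\tilde A$ be the anchor of another two-layer frame. If $j\in\tilde A\setminus A$, choose $k\notin A\cup\tilde A$. The split $\{j,k\}$ then crosses $\tilde A$, contradicting Lemma 4(a). So $\tilde A=A$, and the roots agree. All children have rank one, so the frames agree. ∎
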